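\documentclass[sn-mathphys]{sn-jnl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rn}{\RR^{n}}
\newcommand{\Rnn}{\RR^{n \times n}}
\newcommand{\bn}{\bar n}
\newcommand{\Pmat}{\mathbf{P}}
\newcommand{\Pzero}{\mathbf{P}_0}
\newcommand{\Qzero}{\mathbf{Q}_0}
\newcommand{\Ezero}{\mathbf{E}_0}
\newcommand{\Ezerof}{\mathbf{E}_0^{f}}
\newcommand{\symd}{\mathbin{\triangle}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

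\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Reachability of principal minors]{Reachability in the Graph of Nonvanishing Principal Minors of a Fully Semimonotone Matrix Is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{The index sets of the nonzero principal minors of an $n\times n$ matrix $A$ form a graph $\G(A)$ whose edges are the single diagonal pivots. For a fully semimonotone matrix, Ghosh showed that the minors are positive throughout the component of $\emptyset$. We prove that membership in this component is PSPACE-complete, even for fully semimonotone integer matrices, and that a shortest path from $\emptyset$ can have $2^{\Omega(n)}$ vertices. For each fixed $k$, both statements persist when principal pivots of order up to $k$ are allowed. It follows that it is PSPACE-complete to decide whether two linear complementarity problems with the same fully semimonotone matrix are joined by a path in the interior of the set of uniquely solvable problems. It also follows that single-exchange reconfiguration of the common bases of a rational linear matroid and a partition matroid is PSPACE-complete. The same construction shows that it is NP-complete to decide whether a nonsingular matrix, even a fully semimonotone one, has a principal rearrangement with an LU factorization. Our matrices may have negative principal minors, and we do not settle these questions for $\Pzero$-matrices.}

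\keywords{Linear complementarity problem, Fully semimonotone matrices, Principal pivotal transform, Principal minors, PSPACE-completeness, Reconfiguration}

\pacs[MSC Classification]{15A15, 68Q17, 90C33}

\maketitle

\section{Introduction}
\label{sec:intro}

Given $A\in\Rnn$ and $q\in\Rn$, a solution of the \emph{linear complementarity problem} (LCP) $(q,A)$ is a vector $z$ with
\begin{equation}
  z\ge0,\qquad w=Az+q\ge0,\qquad w^tz=0 .
  \label{eq:lcp}
\end{equation}
The basic operation on \eqref{eq:lcp} is the principal pivot. It exchanges $z_i$ and $w_i$ for all $i$ in a set $\alpha$, and is available when $\det A_{\alpha\alpha}\ne0$. Cottle and Stone \cite{CottleStone1983} called $A$ \emph{fully semimonotone}, $A\in\Ezerof$, if it stays semimonotone under all principal pivots. Geometrically, this says that the solution is unique whenever $q$ is interior to a full-dimensional complementary cone. The class contains $\Pzero$, the matrices with nonnegative principal minors.

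Stone \cite{Stone1981} conjectured that $\Ezerof$ and $\Pzero$ agree within the class $\Qzero$, where feasibility implies solvability. After partial results of Murthy and Parthasarathy \cite{MP1995}, Ghosh \cite{Ghosh2026} and Cao \cite{Cao2026}, the conjecture was proved by Miri and Effati \cite{MiriEffati2026}. Outside $\Qzero$, minors of both signs occur. To describe how they are arranged, Ghosh introduced the graph $\G(A)$ on the sets $\alpha$ with $\det A_{\alpha\alpha}\neq0$, in which an edge adds or removes one index. For $A\in\Ezerof$ the sign of the minor propagates along edges, so it is positive on the whole component of $\emptyset$ \cite{Ghosh2026}. That paper also studies descending chains of nonzero minors and steps that change two indices.

This raises the question of what the component of $\emptyset$ is. We ask it for every step size. Let $\G_k(A)$ have the vertices of $\G(A)$, with an edge whenever two sets differ in at most $k$ indices.

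\begin{problem}[$k$-Reachability]
  \label{prob:reach}
  Given an integer matrix $A$ and a set $\alpha$ with $\det A_{\alpha\alpha}\ne0$, decide whether $\G_k(A)$ contains a path from $\emptyset$ to $\alpha$.
\end{problem}

Equivalently, can the pivot on $\alpha$ be carried out as a sequence of pivots of order at most $k$? For $\Pmat$-matrices (with $k=1$) and for symmetric matrices (with $k=2$) it always can, in at most $n$ steps.

The closest earlier results that we know concern other reachability problems. Goldberg, Papadimitriou and Savani \cite{GPS2013} proved PSPACE-completeness results for the outcomes of the Lemke--Howson algorithm and of related homotopy methods. Those results concern prescribed paths, whereas Problem~\ref{prob:reach} allows all pivot sequences. For $k=1$, Problem~\ref{prob:reach} is a case of single-exchange reconfiguration of the common bases of two matroids. For that problem Kobayashi, Mahara and Schwarcz \cite{KMS2023} proved an exponential lower bound when the matroids are given by oracles. Bonamy et al.\ \cite{Bonamy2019} proved PSPACE-completeness for perfect matchings under exchanges of two edges. We reduce from the connectivity problem for Boolean formulas of Gopalan, Kolaitis, Maneva and Papadimitriou \cite{GKMP2009}, through a variant of the constraint logic of Hearn and Demaine \cite{HearnDemaine2005}.

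\paragraph{Contributions.}
We show that the solution graph of any formula in conjunctive normal form (CNF) can be simulated inside $\G(A)$ for a fully semimonotone matrix $A$ of order linear in the length of the formula (Theorem~\ref{thm:embed} and Lemma~\ref{lem:cnf}). This gives the following results.
\begin{itemize}
  \item \emph{Reachability} (Theorem~\ref{thm:pspace}). For each fixed $k\ge1$, $k$-Reachability is PSPACE-complete, even for $A\in\Ezerof$. So, unless $\mathrm{NP}=\mathrm{PSPACE}$, neither membership nor nonmembership in the component of $\emptyset$ has certificates that can be checked in polynomial time.
  \item \emph{Long pivot sequences} (Theorem~\ref{thm:long}). For each fixed $k$ there are matrices $A\in\Ezerof$ of arbitrarily large order $n$ in which some set is reachable by single pivots, but only through $2^{\Omega(n)}$ pivots of order at most $k$.
  \item \emph{Unique solvability} (Proposition~\ref{prop:region}, Corollary~\ref{cor:region}). For $A\in\Ezerof$, the components of $\G(A)$ correspond to those of the interior of the set of $q$ with a unique solution. Deciding whether two points of this open set can be joined is PSPACE-complete.
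  \item \emph{Common bases} (Corollary~\ref{cor:matroid}). Single-exchange reconfiguration of common bases is PSPACE-complete for a partition matroid and a matroid given by a rational matrix.
  \item \emph{Chains of minors} (Theorem~\ref{thm:chain}). It is NP-complete to decide whether a nonsingular matrix, even one in $\Ezerof$, has a principal rearrangement whose leading principal minors are all nonzero.
\end{itemize}
There are two obstacles to the simulation. First, each index controls only one column of a determinant, while a variable occurs in many clauses. We overcome this with a block of seven indices that acts on two factors of a determinant. Second, the block creates unwanted minors, some of them negative. It is designed so that these cannot be reached by small pivots, and so that cones of opposite sign are separated by hyperplanes. The latter property implies full semimonotonicity.

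Section~\ref{sec:prelim} collects definitions and quoted results. Section~\ref{sec:cones} relates $\Ezerof$ and $\G(A)$ to complementary cones. The construction is in Section~\ref{sec:construction} and the complexity results are in Section~\ref{sec:complexity}. Examples follow in Section~\ref{sec:examples}, and open questions in Section~\ref{sec:discussion}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
\begin{itemize}[leftmargin=2.2cm]
  \item[$\bn$] the set $\{1,\dots,n\}$. For $\alpha,\beta\subseteq\bn$ we write $\bar\alpha$ for the complement, $\alpha\symd\beta$ for the symmetric difference and $\Card(\alpha)$ for the size.
  \item[$V(A)$] the family of all $\alpha$ with $\det A_{\alpha\alpha}\ne0$. The empty minor equals $1$.
  \item[$\G_k(A)$] the graph on $V(A)$ joining distinct $\alpha,\beta$ with $\Card(\alpha\symd\beta)\le k$. Thus $\G(A)=\G_1(A)$.
  \item[$e_i$, $\one$] a unit vector and the all-ones vector.
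\end{itemize}

\subsection{Matrix classes, cones and PPTs}

The \emph{complementary matrix} $C_A(\alpha)$ has $i$th column $-Ae_i$ for $i\in\alpha$ and $e_i$ for $i\notin\alpha$. Its determinant is $(-1)^{\Card(\alpha)}\det A_{\alpha\alpha}$. Its columns generate the \emph{complementary cone} $K_\alpha$. When $\alpha\in V(A)$ we call $K_\alpha$ \emph{full}, and its \emph{sign} is the sign of $\det A_{\alpha\alpha}$.

\begin{definition}
  \label{def:classes}
  For $\alpha\in V(A)$, the \emph{principal pivotal transform} (PPT) of $A$ is
  \[
    A^\alpha=-C_A(\alpha)^{-1}C_A(\bar\alpha).
  \]
  We write $A\in\Ezero$ if no nonzero $z\ge0$ has $(Az)_i<0$ for all $i\in\supp z$. We write $A\in\Ezerof$ if $A^\alpha\in\Ezero$ for all $\alpha\in V(A)$.
\end{definition}

The following facts are standard \cite{CPS1992,MP1995}. The block of $A^\alpha$ on $\alpha$ is $(A_{\alpha\alpha})^{-1}$, and
\begin{equation}
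  C_{A^\alpha}(\beta)=C_A(\alpha)^{-1}C_A(\alpha\symd\beta),\qquad
  \det(A^\alpha)_{\beta\beta}=\frac{\det A_{(\alpha\symd\beta)(\alpha\symd\beta)}}{\det A_{\alpha\alpha}} .
  \label{eq:ppt}
\end{equation}
Exchanging $z_\alpha$ and $w_\alpha$ is a bijection from the solutions of $(q,A)$ to those of $(C_A(\alpha)^{-1}q,A^\alpha)$. The class $\Ezerof$ is closed under PPTs, principal submatrices and multiplication by positive scalars.

\begin{lemma}[Support lemma \cite{Ghosh2026}]
  \label{lem:support}
  If $A\in\Ezero$ and $z\neq0$ solves $(q,A)$, then $q_i\le0$ for some $i\in\supp z$. Hence, for $A\in\Ezerof$, each interior point of a full cone has exactly one solution.
\end{lemma}
\begin{proof}
  On $\supp z$ we have $(Az)_i=-q_i$, which gives the first claim. For the second, pass to the PPT in which the cone is $\RR^n_+$.
\end{proof}

\subsection{Boolean formulas}

The \emph{solution graph} of a CNF formula has the satisfying assignments as vertices. Two are adjacent if they differ in one variable. We assume, as we may, that clauses are nonempty and that no clause contains a variable twice.

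\begin{theorem}[\cite{GKMP2009}]
  \label{thm:gkmp}
  Given a $3$-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether they lie in one component of the solution graph.
\end{theorem}

\section{Complementary cones and components}
\label{sec:cones}

To certify full semimonotonicity, it is enough to compare cones of opposite sign.

\begin{lemma}[Sign criterion]
  \label{lem:criterion}
  If any two full cones of $A$ with opposite signs have disjoint interiors, then $A\in\Ezerof$.
\end{lemma}
\begin{proof}
  By \eqref{eq:ppt}, the hypothesis passes to every PPT. Suppose that a PPT $M$ is not in $\Ezero$, and choose a minimal set $\beta$ with $N=M_{\beta\beta}\notin\Ezero$. By minimality, the convex set $\{z\in\RR^\beta:Nz<0\}$ contains a positive vector and misses the boundary of the nonnegative orthant. So it lies inside that orthant. It therefore contains no line, which makes $N$ nonsingular, and $N^{-1}\le0$.

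  Put $M'=M^\beta$, so that $M'_{\beta\beta}=N^{-1}$. The digraph of the nonzero entries of $N^{-1}$ has a directed cycle, possibly a loop. Let $\gamma$ be the vertex set of a shortest one. The only nonzero entries of $M'_{\gamma\gamma}$ lie on this cycle, and they are negative. Hence $\det M'_{\gamma\gamma}<0$ and $M'_{\gamma\gamma}\one<0$. Let $q_\gamma=-M'_{\gamma\gamma}\one$, and let the other entries of $q$ be large. Then $q$ is interior to the cones $K_\emptyset$ and $K_\gamma$ of $M'$. These have opposite signs, a contradiction.
\end{proof}

\begin{remark}
  The inequality $N^{-1}\le0$ is a known property of minimal non-semimonotone matrices; see \cite{Wendler2019}. Cao \cite{Cao2026} uses a shortest cycle in the same way to normalize a minimal negative minor.
\end{remark}

Let $\Reg(A)$ be the interior of the set of $q$ for which $(q,A)$ has exactly one solution.

\begin{proposition}[Components and unique solvability]
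  \label{prop:region}
  Let $A\in\Ezerof$, let $\alpha,\beta\in V(A)$, and let $p,q$ be interior points of $K_\alpha,K_\beta$. Then $p$ and $q$ are joined by a path in $\Reg(A)$ if and only if $\alpha$ and $\beta$ are joined in $\G(A)$. Moreover, the index sets of the cones met by any such path contain a path of $\G(A)$ from $\alpha$ to $\beta$.
\end{proposition}
\begin{proof}
  Interiors of full cones lie in $\Reg(A)$ by Lemma~\ref{lem:support}. For the ``if'' part it suffices to treat one edge. By \eqref{eq:ppt} we may assume that it joins $\emptyset$ to $\{i\}$. Then $a_{ii}>0$, so the two cones lie on opposite sides of their common facet. Let $y$ be in the relative interior of this facet: $y_i=0$ and $y_j>0$ for $j\ne i$. Suppose that $z\neq0$ solves $(y,A)$. Lemma~\ref{lem:support} gives $z_i>0$, so $w_i=0$. Since $C_A(\{i\})y=y$, replacing $z_i$ by $w_i$ gives a solution of $(y,A^{\{i\}})$ whose support avoids $i$. By Lemma~\ref{lem:support} this solution is zero. Its slack vector is then $y$, whence $z_i=y_i=0$, a contradiction. So the relative interior of the facet lies in $\Reg(A)$, and it links the two cones.

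  Conversely, let $y\in\Reg(A)$ have the solution $(z,w)$. The family $\Gamma(y)=\{\gamma:y\in K_\gamma\}$ consists of the sets that contain $\supp z$ and avoid $\supp w$. All of them lie in $V(A)$. Indeed, if $C_A(\gamma)$ were singular, then $K_\gamma$ would contain points arbitrarily near $y$ that are strictly positive combinations of its columns, and such points have infinitely many solutions. Thus $\Gamma(y)$ induces a cube in $\G(A)$. Since the cones are closed, $\Gamma(y')\subseteq\Gamma(y)$ for $y'$ near $y$. Hence the union of the families $\Gamma(y)$ along a path in $\Reg(A)$ induces a connected subgraph of $\G(A)$.
\end{proof}

\section{Fully semimonotone matrices from route systems}
\label{sec:construction}

\begin{definition}[Route system]
  \label{def:route}
  A \emph{route system} is a finite multigraph without loops, with node set $X$ and edge set $E$, and the following data. Each edge has a \emph{left} end and a \emph{right} end. At each node, the incident edges are partitioned into one or more ordered lists, called \emph{routes}. Empty routes are allowed.

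  A \emph{configuration of height} $h$ is a vector $\xi\in\{0,\dots,h\}^E$. An edge $f$ is \emph{held} by its left end if $\xi_f=0$, by its right end if $\xi_f=h$, and by neither end otherwise. A node holds a route if it holds all edges of the route. The configuration is \emph{admissible} if each node holds at least one of its routes. The graph $\HH_h$ has the admissible configurations as vertices, with $\xi,\xi'$ adjacent if $\|\xi-\xi'\|_1=1$.
\end{definition}

The \textsc{or} nodes of \cite{HearnDemaine2005} correspond to three routes of one edge each. Their \textsc{and} nodes correspond to two routes, of one and two edges.

\begin{theorem}[Embedding]
  \label{thm:embed}
  Let a route system, an integer $r\ge1$ and an admissible configuration $\xi_0$ of height $7r$ be given. In time polynomial in $r$ and the size of the system, one can construct an integer matrix $A\in\Ezerof$ of order at most $8r\Card(E)+\Card(X)$, and evaluate a map $\xi\mapsto\alpha(\xi)$, with the following properties.
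  \begin{enumerate}[label=(\roman*)]
    \item The map is an isomorphism of $\HH_{7r}$ onto a union of components of $\G(A)$. Moreover $\alpha(\xi_0)=\emptyset$ and $\Card(\alpha(\xi)\symd\alpha(\xi'))=\|\xi-\xi'\|_1$.
    \item If $\beta\in V(A)$ and $\Card(\beta\symd\alpha(\xi))\le r$, then $\beta=\alpha(\xi')$ for some $\xi'$ at distance at most $r$ from $\xi$ in $\HH_{7r}$.
  \end{enumerate}
\end{theorem}

We work with height $7$ until the end of the section, where general $r$ is obtained by subdividing edges.

\subsection*{The columns}

The index set has one index $v$ for each node and seven indices $(f,0),\dots,(f,6)$ for each edge $f$. We call $(f,0)$ and $(f,4)$ the \emph{ports} of $f$ at its left and right ends, and regard a route at $v$ as a list of ports at $v$. Let $W_v$ consist of $v$ and the ports at $v$.

For a port $p$ at $v$, put $o_p=e_{p'}$ if $p'$ follows $p$ on its route, and $o_p=e_v$ if $p$ is last. For a route $R$ at $v$, let $a_R$ be the unit vector of its first port, or $e_v$ if $R$ is empty.

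Each index $i$ receives two column vectors $b_i^0$ and $b_i^1$. For a node,
\[
  b_v^0=\sum_{R\text{ a route at }v}a_R,\qquad b_v^1=0 .
\]
For an edge $f$, abbreviate $(f,s)$ to $s$ and put
\begin{equation}
  \begin{array}{c|ccccccc}
    s & 0&1&2&3&4&5&6\\ \hline
    b_s^0 & e_0-e_6-o_0\ &\ e_1+e_6\ &\ e_2-e_6\ & e_3 &\ e_4\ &\ e_5\ &\ e_6\\[2pt]
    b_s^1 & e_1 & e_2-e_5 & e_3+e_5 &\ e_4-e_5-o_4\ & e_5 & e_6 &\ e_0
  \end{array}
  \label{eq:block}
\end{equation}
Only the columns of $f$ have nonzero entries in rows $1,2,3,5,6$ of $f$.

For a set $\sigma$ of indices, let $B(\sigma)$ be the square matrix with $i$th column $b_i^1$ for $i\in\sigma$ and $b_i^0$ for $i\notin\sigma$. Let $T(\sigma)$ be $B(\sigma)$ with the columns in $\sigma$ negated. We call $\sigma$ a \emph{state} if $\det B(\sigma)\ne0$. A state contains no node index. We say that $f$ has \emph{type} $(j,l)$ in $\sigma$ if the indices of $f$ in $\sigma$ are the first $j$ terms of $0,1,2,3$ and the first $l$ terms of $6,5,4$.

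\begin{lemma}[Ten types]
  \label{lem:types}
  In a state, every edge has one of the eight \emph{regular} types
  \begin{equation}
    (0,0),\ (0,1),\ (1,1),\ (2,1),\ (2,2),\ (3,2),\ (4,2),\ (4,3),
    \label{eq:regular}
  \end{equation}
  or one of the two \emph{crossed} types $(4,0)$ and $(0,3)$.
\end{lemma}
\begin{proof}
  For $s\in\{1,2,3\}$, row $s$ vanishes if $s\in\sigma$ and $s-1\notin\sigma$. For $s\in\{4,5\}$, two columns equal $e_{s+1}$ if $s\in\sigma$ and $s+1\notin\sigma$. So the edge has some type $(j,l)$. If $l=1$ and $j\ge3$, then row $6$ vanishes. If $l=2$ and $j\le1$, then row $5$ vanishes. If $l\in\{0,3\}$ and $1\le j\le3$, then $e_5$ and $e_6$ are columns, and columns $j-1$ and $j$ both equal $e_j$ modulo these two. Ten types remain.
\end{proof}

The regular types form a chain of index sets of sizes $0,1,\dots,7$. For a configuration $\xi$ of height $7$, let $\sigma(\xi)$ be the set without node indices in which each edge $f$ has the regular type of size $\xi_f$. Then
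\begin{equation}
  \Card(\sigma(\xi)\symd\sigma(\xi'))=\|\xi-\xi'\|_1 .
  \label{eq:isometry}
\end{equation}

\begin{lemma}[Reduction]
  \label{lem:reduce}
  Suppose that $\sigma$ contains no node index and that every edge has one of the ten types. Then $\det B(\sigma)=\det\widehat B(\sigma)$, where $\widehat B(\sigma)$ is indexed by nodes and ports, has the node columns $b_v^0$, and has the port columns shown on the right below.
  \[
  \begin{array}{c|l|l}
    \text{type} & \text{simplified columns }0,\dots,6 & \text{columns $0$ and $4$ of }\widehat B\\ \hline
    (0,0) & e_0-o_0,\ e_1,\ e_2,\ e_3,\ e_4,\ e_5,\ e_6 & e_0-o_0,\ \ e_4\\
    (0,1) & -e_6,\ e_1,\ e_2,\ e_3,\ e_4,\ e_5,\ e_0 & e_0,\ \ e_4\\
    (1,1) & e_1,\ e_6,\ e_2,\ e_3,\ e_4,\ e_5,\ e_0 & e_0,\ \ e_4\\
    (2,1) & e_1,\ e_2,\ -e_6,\ e_3,\ e_4,\ e_5,\ e_0 & e_0,\ \ e_4\\
    (2,2) & e_1,\ -e_5,\ e_2,\ e_3,\ e_4,\ e_6,\ e_0 & e_0,\ \ e_4\\
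    (3,2) & e_1,\ e_2,\ e_5,\ e_3,\ e_4,\ e_6,\ e_0 & e_0,\ \ e_4\\
    (4,2) & e_1,\ e_2,\ e_3,\ -e_5,\ e_4,\ e_6,\ e_0 & e_0,\ \ e_4\\
    (4,3) & e_1,\ e_2,\ e_3,\ e_4-o_4,\ e_5,\ e_6,\ e_0 & e_0,\ \ e_4-o_4\\ \hline
    (4,0) & e_1,\ e_2,\ e_3,\ -o_4,\ e_4,\ e_5,\ e_6 & o_4,\ \ e_4\\
    (0,3) & -o_0,\ e_1,\ e_2,\ e_3,\ e_5,\ e_6,\ e_0 & e_0,\ \ o_0
  \end{array}
  \]
\end{lemma}
\begin{proof}
  Treat one edge at a time. Except for the types $(0,1)$ and $(4,2)$, the simplified columns come from \eqref{eq:block} by adding multiples of columns of the edge to other columns of the edge. For those two types we use the fact that, if a row has a single nonzero entry, then the rest of that entry's column can be erased without changing the determinant. We apply it to rows $1,2,6$ in turn for $(0,1)$, and to rows $2,3,5$ in turn for $(4,2)$.

  Next permute the seven columns so that $\pm e_s$ is in position $s$ for $s=1,2,3,5,6$, and the other two are in the order shown on the right. In the ten lines of the table this permutation is a single cycle, of length
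  \[
    1,\ 2,\ 3,\ 4,\ 4,\ 5,\ 6,\ 7,\ 4,\ 4,
  \]
  respectively. It is odd exactly in the lines that contain one of the columns $-e_5,-e_6,-o_0,-o_4$, and we negate that column to compensate. Finally, delete the five unit columns together with their rows.
\end{proof}

\begin{lemma}[States]
  \label{lem:states}
  \begin{enumerate}[label=(\roman*)]
    \item For a configuration $\xi$, the determinant of $B(\sigma(\xi))$ is the product, over all nodes, of the number of routes that the node holds. In particular, $\sigma(\xi)$ is a state if and only if $\xi$ is admissible.
    \item If a state has crossed edges, then they contain a cycle of the multigraph.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) The matrix $\widehat B$ is block diagonal, with blocks on the sets $W_v$. The column of a port $p$ at $v$ is $e_p-\theta_po_p$, where $\theta_p=1$ if $v$ holds the edge of $p$ and $\theta_p=0$ otherwise. Modulo the port columns, $a_R$ equals $(\prod_{p\in R}\theta_p)\,e_v$. So column $v$ may be replaced by $e_v$ times the number of routes held by $v$. The block is then triangular, and its other diagonal entries are $1$.

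  (ii) Each column of $\widehat B$ is supported in one set $W_v$. Nonsingularity therefore requires exactly $\Card(W_v)$ columns in each $W_v$. A regular edge contributes one column to each end. A crossed edge contributes two columns to one end and none to the other. Hence no node meets exactly one crossed edge.
\end{proof}

\subsection*{Signs and separation}

The \emph{pattern} of a state records, for each edge, whether it is regular, of type $(4,0)$ or of type $(0,3)$.

\begin{lemma}[The pattern determines the sign]
  \label{lem:sign}
  If two states $\sigma,\sigma'$ have the same pattern, then $\det B(\sigma)\det B(\sigma')>0$.
\end{lemma}
\begin{proof}
  Form $Z$ from $\widehat B(\sigma)$ by giving every port $p$ of a regular edge the column $e_p-o_p$. Both $\widehat B(\sigma)$ and $\widehat B(\sigma')$ arise from $Z$ by setting some entries to zero. So it suffices to show that all nonzero terms in the expansion of $\det Z$ have one sign.

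  These terms are the perfect matchings of the bipartite graph of nonzero entries of $Z$. Any two differ by disjoint alternating cycles. The columns of crossed edges have only one nonzero entry, so they lie on no cycle; delete them. What is left splits according to the sets $W_v$. In $W_v$, each route without crossed edges gives a path from column $v$ to row $v$, and these paths are internally disjoint. A route with a crossed edge gives a broken path, which lies on no cycle.

  Every cycle is thus formed by two routes at one node, say with $m$ and $m'$ ports. It passes through $m+m'+1$ columns and contains exactly $m+m'$ negative entries. Switching along it multiplies the sign of the permutation by $(-1)^{m+m'}$, and multiplies the sign of the product of entries by the same factor. The sign of the term is unchanged.
\end{proof}

\begin{lemma}[Different patterns are separated]
  \label{lem:separate}
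  If two states $\sigma,\sigma'$ have different patterns, then the cones generated by the columns of $T(\sigma)$ and $T(\sigma')$ have disjoint interiors.
\end{lemma}
\begin{proof}
  Choose an edge at which the patterns differ. In one state it is crossed, and in the other it has a different type. The table lists all cases. In each case the indicated row of $B$ has a single nonzero entry, equal to $1$, in each of the two states. The last two columns of the table say where this entry lies.
  \[
  \begin{array}{c|c|c|c|c}
    \text{crossed type} & \text{other type} & \text{row} & \text{first state} & \text{second state}\\ \hline
    (4,0) & (j,l)\text{ with }j\le2 & 3 & b_2^1 & b_3^0\\[2pt]
    (4,0) & (3,2),(4,2),(4,3) & 6 & b_6^0 & b_5^1\\[2pt]
    (0,3) & (j,l)\text{ with }j\ge2 & 1 & b_1^0 & b_0^1\\[2pt]
    (0,3) & (0,0),(0,1),(1,1) & 5 & b_4^1 & b_5^0
  \end{array}
  \]
  In $T$ the vectors $b_i^1$ are negated and the vectors $b_i^0$ are not. So the indicated coordinate is nonnegative on one cone and nonpositive on the other.
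\end{proof}

One more lemma is needed to handle pivots of higher order.

\begin{lemma}[Changes on a forest]
  \label{lem:forest}
  If the edges on which two admissible configurations $\xi,\xi'$ differ form a forest, then $\xi$ and $\xi'$ are joined in $\HH_7$ by a path of length $\|\xi-\xi'\|_1$.
\end{lemma}
\begin{proof}
  Direct a changed edge from left to right if its value increases, and from right to left otherwise. Order the nodes so that every such edge points forward. Move the edges one after another, in unit steps, in the order of their tails. At each node $v$, all incoming edges move before any outgoing edge. Until the first outgoing edge starts to move, $v$ holds everything that it holds in $\xi$. Once the last incoming edge has arrived, $v$ holds everything that it holds in $\xi'$. So $v$ always holds a route.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
  Replace each edge $f$ by a path $f_1,\dots,f_r$ running from left to right. Give each new node two routes of one edge each. The new nodes require the values on $f_1,\dots,f_r$ to have the form $(7,\dots,7,c,0,\dots,0)$. Such a vector is determined by its sum. The left end of $f$ holds $f_1$ exactly when the sum is $0$, and the right end holds $f_r$ exactly when it is $7r$. This identifies $\HH_{7r}$ of the given system with $\HH_7$ of the subdivided one, and preserves $\|\xi-\xi'\|_1$.

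  Apply the construction to the subdivided system. It has at most $8r\Card(E)+\Card(X)$ indices. Put $\sigma_0=\sigma(\xi_0)$, which is a state by Lemma~\ref{lem:states}(i), and define
  \[
    A=-T(\sigma_0)^{-1}T(\bar\sigma_0),\qquad \alpha(\xi)=\sigma_0\symd\sigma(\xi).
  \]
  Comparing columns and then taking determinants gives, for every $\beta$,
  \begin{equation}
    C_A(\beta)=T(\sigma_0)^{-1}T(\sigma_0\symd\beta),\qquad
    \det A_{\beta\beta}=\frac{\det B(\sigma_0\symd\beta)}{\det B(\sigma_0)} .
    \label{eq:minors}
  \end{equation}
  So $\beta\in V(A)$ if and only if $\sigma_0\symd\beta$ is a state. By Lemma~\ref{lem:sign}, full cones of opposite sign come from different patterns. By Lemma~\ref{lem:separate} they have disjoint interiors. Lemma~\ref{lem:criterion} now gives $A\in\Ezerof$.

  For (ii), the state $\sigma_0\symd\beta$ differs from $\sigma(\xi)$ on at most $r$ edges of the subdivided system. These form a forest, because every cycle has at least $2r$ edges. By Lemma~\ref{lem:states}, the state has no crossed edge and equals $\sigma(\xi')$ for an admissible $\xi'$. By \eqref{eq:isometry} and Lemma~\ref{lem:forest}, the distance from $\xi$ to $\xi'$ is at most $r$. Statement (i) follows from (ii), \eqref{eq:isometry} and Lemma~\ref{lem:states}(i). Finally, multiply $A$ by the positive integer $\det B(\sigma_0)$ to make it integral.
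\end{proof}

\section{Complexity of principal pivoting}
\label{sec:complexity}

Let $\varphi$ be a CNF formula with $\nu$ variables. Its route system has a node for each variable and each clause. Each occurrence of a literal gives an edge, with the variable on the left and the clause on the right. At a clause, every edge is a route by itself. At a variable there are two routes, one for its positive occurrences and one for its negative occurrences. Fix a height $h$. For a satisfying assignment $u$, let $\xi(u)$ equal $h$ on the occurrences that $u$ makes true and $0$ on the others. This configuration is admissible.

\begin{lemma}[Formulas]
  \label{lem:cnf}
  Two satisfying assignments $u,u'$ are joined in the solution graph of $\varphi$ if and only if $\xi(u)$ and $\xi(u')$ are joined in $\HH_h$. If a path from $\xi(u)$ to $\xi(u')$ has $L$ vertices, then the distance from $u$ to $u'$ is at most $\nu L$.
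\end{lemma}
\begin{proof}
  Let $u,u'$ be adjacent. Every clause has a literal that is true under both, since it contains the changed variable at most once. Let $\eta$ be the entrywise minimum of $\xi(u)$ and $\xi(u')$. All configurations between $\eta$ and $\xi(u)$ are admissible, and so are all between $\eta$ and $\xi(u')$. Hence $\xi(u)$ and $\xi(u')$ are joined.

  Conversely, for an admissible $\xi$, let $U(\xi)$ be the set of assignments under which every false occurrence is held by its variable. This is a nonempty subcube of $\{0,1\}^\nu$. Its members satisfy $\varphi$, since every clause holds an occurrence. If $\xi\le\xi'$, then $U(\xi')\subseteq U(\xi)$, so consecutive subcubes along a path intersect. Also $u\in U(\xi(u))$ and $u'\in U(\xi(u'))$. We can therefore walk from $u$ to $u'$ with at most $\nu$ steps in each subcube.
\end{proof}

\begin{theorem}[Reachability]
  \label{thm:pspace}
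  For each fixed $k\ge1$, $k$-Reachability is PSPACE-complete. It remains so for $A\in\Ezerof$.
\end{theorem}
\begin{proof}
  A path can be guessed one vertex at a time, and each vertex is checked by one determinant. So the problem is in PSPACE by Savitch's theorem \cite{Savitch1970}.

  Given $\varphi,u,u'$ as in Theorem~\ref{thm:gkmp}, apply Theorem~\ref{thm:embed} to the route system of $\varphi$, with $r=k$ and $\xi_0=\xi(u)$. Put $\alpha=\alpha(\xi(u'))$. By (i) and (ii) of that theorem, $\alpha$ is reachable in $\G_k(A)$ if and only if $\xi(u)$ and $\xi(u')$ are joined in $\HH_{7k}$. Now use Lemma~\ref{lem:cnf}.
\end{proof}

The next lower bound is unconditional. Its formula is a linear-size variant of the doubling construction in \cite{GKMP2009}.

\begin{theorem}[Long pivot sequences]
  \label{thm:long}
  For all $k,m\ge1$ there are an integer matrix $A\in\Ezerof$ of order at most $114km$ and a set $\alpha$ in the component of $\emptyset$ in $\G(A)$ such that every path from $\emptyset$ to $\alpha$ in $\G_k(A)$ has at least $2^{m-1}/(km)$ vertices.
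\end{theorem}
\begin{proof}
  Take variables $x_{t,s}$ for $1\le t\le m$ and $1\le s\le4$, with the clauses $x_{t,s}\vee\neg x_{t,s+1}$ for $s\le3$. They encode counters $c_t=\sum_sx_{t,s}\in\{0,\dots,4\}$, and a step changes one counter by one. For $t\ge2$ add the clauses
  \[
    x_{t,1}\vee x_{t-1,4},\qquad \neg x_{t,4}\vee x_{t-1,4},\qquad
    \neg x_{t,2}\vee x_{t,3}\vee\neg x_{t-1,1}.
  \]
  They say that $c_t\in\{0,4\}$ forces $c_{t-1}=4$, and that $c_t=2$ forces $c_{t-1}=0$.

  By induction on $t$, the solution graph on the first $t$ counters is connected and $c_t$ takes all five values in it. Indeed, the layers $c_t=1$ and $c_t=3$ are full copies of the previous graph, and the other three layers are nonempty subsets of it.

  While $c_t$ travels between $0$ and $4$ it passes through $2$. So $c_{t-1}$ travels between $0$ and $4$ at least twice. Hence solutions $u$ with $c_m=0$ and $u'$ with $c_m=4$ are at distance at least $2^{m+1}$.

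  The formula has $4m$ variables, at most $6m$ clauses and at most $13m$ occurrences. Construct $A$ and $\alpha$ as in the proof of Theorem~\ref{thm:pspace}. The order is at most $104km+10m$, and $\alpha$ is reachable in $\G(A)$. By Theorem~\ref{thm:embed}(ii), a path with $L$ vertices in $\G_k(A)$ gives one with at most $kL$ vertices in $\HH_{7k}$. Lemma~\ref{lem:cnf} then yields $4mkL\ge2^{m+1}$.
\end{proof}

\begin{corollary}[Unique solvability]
  \label{cor:region}
  Given an integer matrix $A\in\Ezerof$ and integer vectors $p,q$ interior to full cones, it is PSPACE-complete to decide whether $p$ and $q$ are joined by a path in $\Reg(A)$. For each $m$ there is an instance of order at most $114m$ in which they are joined, but every such path meets at least $2^{m-1}/m$ full cones.
\end{corollary}
\begin{proof}
  Take $p=\one$ and $q=C_A(\alpha)\one$ in Theorems~\ref{thm:pspace} and~\ref{thm:long}, with $k=1$, and apply Proposition~\ref{prop:region}. For membership in PSPACE, find the full cones containing $p$ and $q$ by enumeration, and test whether their index sets are joined in $\G(A)$.
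\end{proof}

\begin{corollary}[Common bases]
  \label{cor:matroid}
  Let a matroid represented by a rational matrix, a partition matroid and two common bases be given. It is PSPACE-complete to decide whether one base can be turned into the other by single exchanges through common bases.
\end{corollary}
\begin{proof}
  Take the column matroid of $(I\ \ {-A})$ and the partition into the pairs $\{i,n+i\}$, each of capacity one. The common bases are the nonsingular complementary matrices, and a single exchange must stay within one pair. So the exchange graph is $\G(A)$, and Theorem~\ref{thm:pspace} gives hardness. Membership in PSPACE follows as in that theorem.
\end{proof}

\subsection*{Chains of nonvanishing minors}

A path of length $n$ from $\emptyset$ to $\bn$ in $\G(A)$ amounts to a permutation matrix $P$ such that all leading principal minors of $PAP^t$ are nonzero. For nonsingular $A$, this says that $PAP^t$ has an LU factorization. For $A\in\Ezerof$ these minors are then positive \cite{Ghosh2026}.

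\begin{theorem}[Chains]
  \label{thm:chain}
  It is NP-complete to decide whether a nonsingular integer matrix has a principal rearrangement with all leading principal minors nonzero. Moreover, for each fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following two cases for an integer matrix $A\in\Ezerof$ of order $n$ with $\det A>0$:
  \begin{enumerate}[label=(\alph*)]
    \item some principal rearrangement of $A$ has all leading principal minors positive;
    \item $\G_k(A)$ has no path from $\emptyset$ to $\bn$, where $k=\lfloor n^{1-\varepsilon}\rfloor$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The permutation is a certificate, so it suffices to prove the second statement. We reduce from satisfiability. Enlarge the route system of a formula $\varphi$ by a node $\omega$ and the following edges. For each clause $c$, add an edge $g_c$ with $c$ on the left and $\omega$ on the right. For each variable $x$, add an edge $f_x$ with $\omega$ on the left and $x$ on the right. Make $(g_c)$ a new route at $c$ and $(f_x)$ a new route at $x$. At $\omega$, one route consists of all the $f_x$ and the other of all the $g_c$. For every height $h$, the configurations $0$ and $h\one$ are admissible.

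  Suppose that $u$ satisfies $\varphi$. Raise the edges from $0$ to $h$ in this order: the occurrences that are true under $u$, the $g_c$, the $f_x$, and the remaining occurrences. This is an increasing path in $\HH_h$ from $0$ to $h\one$.

  Conversely, let $h\ge2$ and take any path from $0$ to $h\one$. Consider its first configuration in which some $f_x$ is nonzero. There $\omega$ must hold every $g_c$, so each clause holds an occurrence. No variable $x$ holds $f_x$ yet, so each variable holds one of its two routes of occurrences. Choose its value so that the literals on that route are false. Every occurrence held by a clause is then true, and $\varphi$ is satisfied.

  Let $E$ be the edge set of the enlarged system. Apply Theorem~\ref{thm:embed} with $r=(7\Card(E))^{\lceil1/\varepsilon\rceil}$ and $\xi_0=0$. Let $A$ be the principal submatrix on $\alpha(7r\one)$ of the resulting matrix. Then $A\in\Ezerof$, its order is $n=7r\Card(E)$, and $n^{1-\varepsilon}\le r$. By \eqref{eq:minors} and Lemma~\ref{lem:states}(i), the minor on each set $\alpha(\xi)$ is positive; in particular $\det A>0$. If $\varphi$ is satisfiable, the increasing path gives a chain of such sets of sizes $0,1,\dots,n$, so (a) holds. If it is not, then (b) holds by Theorem~\ref{thm:embed}(ii).
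\end{proof}

\section{Examples}
\label{sec:examples}

\begin{example}[Crossed states occur]
  \label{ex:two}
  Take two nodes $v,v'$ and two edges: $f$ with left end $v$, and $g$ with left end $v'$. Give each node two routes of one edge each. The only admissible configurations of height $7$ are $(0,0)$ and $(7,7)$. Let $A$ be the matrix of order $16$ obtained with $r=1$ and $\xi_0=(0,0)$.

  The column count in the proof of Lemma~\ref{lem:states}(ii) leaves two further candidates for states: both edges of type $(4,0)$, or both of type $(0,3)$. In each case $\det\widehat B$ has a single nonzero term, given by a $4$-cycle with positive entries. So $A\in\Ezerof$ has exactly four nonzero principal minors, counting the empty one. They have orders $0,6,8,14$ and values $1,-1,-1,1$. In particular $A\notin\Pzero$, and hence $A\notin\Qzero$ by \cite{MiriEffati2026}.
\end{example}

\begin{example}[Separation is needed]
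  \label{ex:minusJ}
  Let $A=\begin{pmatrix}0&-1\\-1&0\end{pmatrix}$. The graph $\G(A)$ has two isolated vertices, so the sign is constant on its components. Nevertheless $A\notin\Ezero$, and its two full cones both equal $\RR^2_+$. Thus making the negative minors unreachable does not by itself give full semimonotonicity. This is why Lemma~\ref{lem:separate} is needed.
\end{example}

\begin{example}[Symmetric matrices]
  \label{ex:symmetric}
  A nonsingular symmetric matrix has a nonzero principal minor of order one or two. The corresponding Schur complement is again symmetric and nonsingular. By induction, for symmetric $A$ every $\alpha\in V(A)$ is reached from $\emptyset$ in $\G_2(A)$ by an increasing path of at most $\Card(\alpha)$ steps. By Theorem~\ref{thm:long}, no polynomial bound of this kind holds for the reachable sets of $\Ezerof$-matrices, whatever fixed pivot order is allowed.
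\end{example}

\section{Discussion}
\label{sec:discussion}

Full semimonotonicity fixes the sign of the principal minors on each component of $\G(A)$, but it does not make the components tractable. They can simulate the solution graph of any CNF formula (Theorem~\ref{thm:embed} and Lemma~\ref{lem:cnf}). Deciding whether the sign of $\emptyset$ propagates to a given minor is PSPACE-complete, the propagation may take exponentially many steps, and deciding whether it can follow a chain is NP-complete (Theorems~\ref{thm:pspace}, \ref{thm:long} and~\ref{thm:chain}). Steps of any fixed size across vanishing minors do not remove these difficulties.

Two limits should be stated. First, we tolerate negative minors rather than eliminate them (Example~\ref{ex:two}), so the results do not cover $\Pzero$ or $\Ezerof\cap\Qzero$. Second, they concern paths between given bases. They do not show that it is hard to solve $(q,A)$ when $A\in\Ezerof$ and $q$ is interior to a full cone. We therefore end with two questions: \emph{is $k$-Reachability still PSPACE-complete for $\Pzero$-matrices, and does finding the solution of such a problem $(q,A)$ reduce in polynomial time to the $\Pmat$-matrix LCP?}

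\backmatter

\end{document}
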